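\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A short convergence analysis of stochastic higher-order majorization-minimization under the Kurdyka-{\L}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lupu and Necoara stated linear and sublinear bounds, up to an additive error, for stochastic higher-order majorization-minimization under the Kurdyka-{\L}ojasiewicz (KL) property. We give a short proof of their theorem, with its constants, from a single descent inequality for the value of the model. One more elementary inequality and a law of large numbers remove the additive error. For surrogates of any order $p$ and for any batch size, the objective gap almost surely decays linearly if the KL parameter satisfies $q\ge2$, and as $\mathcal O(k^{-q/(2-q)})$ if $1<q<2$. These orders match the earlier ones for $p=1$ and improve on them for $p\ge2$, $q<p+1$. The argument needs no auxiliary subproblem and no uniform convergence. It also avoids monotonicity of the expected objective, which the original proof uses and which we show can fail.
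\end{abstract}

\section{Introduction}
Many estimation and learning tasks ask for a minimizer of an average of $N$ functions, where $N$ is too large for every term to be examined at every step. Incremental majorization-minimization methods store an upper model of each term, rebuild a few of these models at the current point, and minimize their average. In the SHOM algorithm of Lupu and Necoara \cite{LN}, the models agree with the terms up to order $p\ge1$, and $\tau$ randomly chosen models are rebuilt per iteration. The main result on this method, \cite[Theorem 4.4]{LN}, concerns nonconvex and nonsmooth objectives having the Kurdyka-{\L}ojasiewicz (KL) property with parameter $q>1$. Up to an additive error, it bounds the expected objective gap by a geometric sequence if $q=p+1$, and by a multiple of $k^{-q/(p+1-q)}$ if $q<p+1$.

\medskip
\noindent\textbf{Related work}. The only proof of this theorem known to us is the original one. It constructs a second sequence of points by globally minimizing a regularized Taylor expansion of the model error, and bounds the matrices in the resulting optimality conditions. It then brings the KL inequality under the expectation, using Egorov's theorem, a truncation lemma and Jensen's inequality.

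For $p=\tau=1$, SHOM is Mairal's MISO \cite{Mai}. Our two lemmas build on his stationarity proof, where the model values decrease, the model errors are summable, and the gradient of a nonnegative error is bounded through its value. The last step is a classical inequality associated with Glaeser \cite{Gla}. Latafat et al.\ \cite{LTAP} also use a descent property valid on every trajectory, and obtain KL results for a Bregman version of MISO under essentially cyclic sampling.

For other randomized methods, the work closest to ours is that of Z.~Yang, Jiang, Liu and Yue \cite{YJLY}. They show that sure descent and progress in conditional expectation yield the deterministic local KL rates almost surely. W.~Yang \cite{WY} proves finite length for randomized block methods with random limit values, assuming that the sampled blocks capture a fixed fraction of the available decrease with probability bounded away from zero. Our pathwise argument shares both ideas. Those results rely on a decrease proportional to the squared step length, which is not among the hypotheses of SHOM, and we do not invoke them. Our treatment of the final scalar recursion is standard in deterministic KL analysis, see \cite{AB}.

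\medskip
\noindent\textbf{Contributions}. We follow the value of the model rather than that of the objective. Each iteration lowers this value by at least a random fraction of the current model error, and the fraction has conditional mean $\tau/N$. This fact alone proves the theorem of Lupu and Necoara as stated (Theorem \ref{th:LN}).

That proof also reveals that the additive error absorbs the rates. We therefore prove the rates themselves, with probability one and with no additive error (Theorem \ref{th:rates}). The simplification comes from observing that an error of any order $p$ has a Lipschitz gradient near bounded iterates, so one gradient step replaces the auxiliary Taylor subproblem. The KL inequality is applied on one trajectory at a time, and never under an expectation.

The new route also closes a gap. The proof in \cite{LN} uses that the expected objective decreases, which can fail for $\tau<N$ (Example \ref{ex:mono}). Moreover, once the additive error is removed, the contraction factor has to depend on $\tau/N$, as ours does (Example \ref{ex:quad}).

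\medskip
\noindent\textbf{Content}. Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the whole proof. Section 5 adds a condensed proof of the local convex results of \cite{LN}, and Section 6 gives the two examples.

\section{Notations and generalities}
Let $E$ be a finite-dimensional Euclidean space, identified with its dual. We use three standard facts.

First, let $\varphi:E\to\mathbb R$ have an $L$-Lipschitz $p$th derivative, and let $D^i\varphi(x)=0$ for $i=0,\dots,p$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|D^i\varphi(y)\|\le\frac{L\,\|y-x\|^{p+1-i}}{(p+1-i)!}\qquad\forall y\in E,\quad i=0,\dots,p.
\end{equation}
In particular, $\nabla\varphi$ is Lipschitz with constant $LR^{p-1}/(p-1)!$ on the closed ball of radius $R$ around $x$. This is the hypothesis if $p=1$, and follows from the case $i=2$ otherwise.

Second, if $\nabla\varphi$ is $\Lambda$-Lipschitz on a convex set containing $z$ and $z^+=z-\nabla\varphi(z)/\Lambda$, then
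\begin{equation}\label{eq:step}
\varphi(z^+)\le\varphi(z)-\frac{\|\nabla\varphi(z)\|^2}{2\Lambda}.
\end{equation}

Third, the limiting subdifferential satisfies $\partial(f+\varphi)(x)=\partial f(x)+\nabla\varphi(x)$ if $f(x)$ is finite and $\varphi$ is continuously differentiable \cite[Exercise 8.8]{RW}. We write $S_f(x)=\operatorname{dist}(0,\partial f(x))$, and $Df(x)[u]$ for the one-sided directional derivative.

\section{The stochastic higher-order majorization-minimization algorithm}
The setting is that of \cite{LN}. The problem is
\[
\min_{x\in\X}\ f(x)=\frac1N\sum_{j=1}^Nf_j(x),
\]
where $\X\subseteq E$ is closed and convex, the $f_j$ are finite on an open set containing $\X$, and $f$ is bounded below on $\X$.

\begin{definition}\label{def:sur}
A surrogate of order $p\ge1$ for $f_j$ at $x\in\X$ is a function $g_j(\cdot;x)=f_j+h_j(\cdot;x)$ whose error $h_j(\cdot;x):E\to\mathbb R$
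\begin{enumerate}
\item[(i)] is nonnegative on $\X$;
\item[(ii)] has a Lipschitz $p$th derivative, with a constant $L_j>0$ independent of $x$;
\item[(iii)] vanishes at $x$ together with its first $p$ derivatives.
\end{enumerate}
\end{definition}

\noindent Put $L=\frac1N\sum_jL_j$. For a list $\hat x=(x^1,\dots,x^N)$ of points of $\X$, which we call anchors, the model and its error are
\[
g(y;\hat x)=f(y)+h(y;\hat x),\qquad h(y;\hat x)=\frac1N\sum_{j=1}^Nh_j(y;x^j).
\]

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{SHOM algorithm \cite{LN}}\end{center}
Fix $\tau\in\{1,\dots,N\}$ and $x_0\in\X$, and let $\hat x_{-1}=(x_0,\dots,x_0)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw $S_k$ uniformly among the $\tau$-element subsets of $\{1,\dots,N\}$, independently of the past.
\item Set $x_k^j=x_k$ for $j\in S_k$, and $x_k^j=x_{k-1}^j$ for $j\notin S_k$.
\item Find a stationary point $x_{k+1}$ of $g(\cdot;\hat x_k)$ on $\X$ with $g(x_{k+1};\hat x_k)\le g(x_k;\hat x_k)$.
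\end{enumerate}}}
\end{center}

\noindent As in \cite{LN}, stationarity means $Dg(x_{k+1};\hat x_k)[y-x_{k+1}]\ge0$ for all $y\in\X$ in statements about directional derivatives, and $0\in\partial g(x_{k+1};\hat x_k)$, with $\X=E$, in statements about $S_f$. The points $x_k$ and $\hat x_{k-1}$ are measurable with respect to $\mathcal F_k=\sigma(S_0,\dots,S_{k-1})$. We write $\Ex_k=\Ex[\,\cdot\mid\mathcal F_k]$ and $\rho=\tau/N$.

\section{Nonconvex convergence analysis}
Define the errors and the model value at $x_k$, before the batch $S_k$ is drawn:
\[
e_k^j=h_j(x_k;x_{k-1}^j)\ge0,\qquad e_k=\frac1N\sum_{j=1}^Ne_k^j,\qquad G_k=g(x_k;\hat x_{k-1})=f(x_k)+e_k .
\]
Let $w_k\in[0,1]$ be the share of the error carried by the batch:
\[
w_k=\frac{1}{Ne_k}\sum_{j\in S_k}e_k^j\quad\text{if }e_k>0,\qquad w_k=\rho\quad\text{if }e_k=0.
\]

\begin{lemma}\label{lm:descent}
For all $k\ge0$,
\begin{equation}\label{eq:descent}
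G_{k+1}\le G_k-w_ke_k,\qquad \Ex_k[w_k]=\rho .
\end{equation}
Hence $G_k$ decreases to a finite, possibly random, limit $f_*$. Almost surely, $e_k\to0$ and $f(x_k)\to f_*$.
\end{lemma}

\begin{proof}
A rebuilt surrogate has zero error at $x_k$, so
\[
G_{k+1}\le g(x_k;\hat x_k)=f(x_k)+\frac1N\sum_{j\notin S_k}e_k^j=G_k-w_ke_k .
\]
The $e_k^j$ are $\mathcal F_k$-measurable, and each $j$ lies in $S_k$ with conditional probability $\rho$. This gives $\Ex_k[w_k]=\rho$. Since $G_0=f(x_0)$ and $G_k\ge\inf_\X f$, the limit $f_*$ is finite. Summing \eqref{eq:descent} and taking expectations yields
\[
\rho\,\Ex\Big[\sum_{k\ge0}e_k\Big]\le f(x_0)-\inf_\X f<\infty .
\]
Thus $e_k\to0$ and $f(x_k)=G_k-e_k\to f_*$ almost surely.
\end{proof}

\noindent The second lemma shows that the same error $e_k$ measures stationarity, with an exponent that does not depend on $p$.

\begin{lemma}\label{lm:grad}
Assume that the errors $h_j$ are nonnegative on $E$, which is automatic if $\X=E$. Consider a trajectory $(x_k)_{k\ge0}$ of diameter at most $R$, where $R>0$, and put $\Lambda=L(2R)^{p-1}/(p-1)!$. Then
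\[
\|\nabla h(x_k;\hat x_{k-1})\|^2\le2\Lambda e_k\qquad\forall k\ge1.
\]
In particular, $S_f(x_k)^2\le2\Lambda e_k$ for $k\ge1$ when $\X=E$.
\end{lemma}

\begin{proof}
Let $\varphi=h(\cdot;\hat x_{k-1})$ and $v=\nabla\varphi(x_k)$. Every anchor is an iterate, so it lies within distance $R$ of $x_k$. Apply \eqref{eq:taylor} and its consequence to each $h_j$, and average. We find that $\|v\|\le LR^p/p!\le\Lambda R$, and that $\nabla\varphi$ is $\Lambda$-Lipschitz on the closed ball of radius $R$ around $x_k$. This ball contains $x_k-v/\Lambda$, so \eqref{eq:step} gives
\[
0\le\varphi(x_k-v/\Lambda)\le e_k-\frac{\|v\|^2}{2\Lambda}.
\]
For $\X=E$, the condition $0\in\partial(f+\varphi)(x_k)$ means that $-v\in\partial f(x_k)$.
\end{proof}

\begin{remark}
If $f$ has directional derivatives, Lemma \ref{lm:grad} and step 3 of SHOM give
\[
Df(x_k)[y-x_k]\ge-\sqrt{2\Lambda e_k}\,\|y-x_k\|\qquad\forall y\in\X,\ k\ge1.
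\]
Since $e_k\to0$ almost surely, this is the asymptotic stationarity asserted in \cite[Lemma 4.2]{LN}. The proof there also uses nonnegativity of the error on all of $E$.
\end{remark}

\subsection{Convergence rates under the Kurdyka-{\L}ojasiewicz property}
Throughout this subsection $\X=E$. The standing assumptions of \cite[Section 4.1]{LN} are that the iterates are bounded and that, for some $q>1$, $\sigma>0$, $\varepsilon>0$ and some neighbourhood $\mathcal U$ of their set of limit points,
\begin{equation}\label{eq:kl}
f(x)-f_*\le\sigma S_f(x)^q\qquad\text{whenever }x\in\mathcal U\text{ and }f_*<f(x)<f_*+\varepsilon .
\end{equation}
The limit $f_*$ is treated there as a constant, while we allow it to be random. We work with the model gap
\begin{equation}\label{eq:gap}
r_k=G_k-f_*=f(x_k)-f_*+e_k\ \ge\ f(x_k)-f_* .
\end{equation}
By Lemma \ref{lm:descent}, $r_k$ decreases to zero and never exceeds $f(x_0)-\inf f$.

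\begin{theorem}[{\cite[Theorem 4.4]{LN}}]\label{th:LN}
Let $f$ be continuous and satisfy \eqref{eq:kl}, and suppose that $0\le f(x_k)-f_*\le\Delta$ for a constant $\Delta$ and all $k$. Fix any $M>L$, $c\ge0$ and $\bar\alpha>0$. For every $\delta>0$ there is an index $k_\delta$ such that the following bounds hold for all $k>k_\delta$.
\begin{enumerate}
\item If $q=p+1$, then
\[
\Ex[f(x_k)-f_*]\le\theta^{\,k-k_\delta}\,\Ex[f(x_{k_\delta})-f_*]+\Delta\sqrt\delta,\qquad\theta=\frac{\sigma c^qq!}{M-L+\sigma c^qq!}.
\]
\item If $q<p+1$, then
\[
\Ex[f(x_k)-f_*]\le\frac{\Ex[f(x_{k_\delta})-f_*]}{(1+\bar\alpha(k-k_\delta))^{q/(p+1-q)}}+\Delta\sqrt\delta .
\]
\end{enumerate}
With probability at least $1-\delta$, the same bounds hold for all $k>k_\delta$ with the expectations removed.
\end{theorem}

\begin{proof}
The case $\Delta=0$ is trivial. Otherwise, since $\Ex[r_k]\to0$ by bounded convergence, choose $k_\delta$ with $\Ex[r_{k_\delta}]\le\min\{1,\delta\}\,\Delta\sqrt\delta$. Then $r_{k_\delta}\le\Delta\sqrt\delta$ holds in expectation and, by Markov's inequality, with probability at least $1-\delta$. For $k>k_\delta$ we have $f(x_k)-f_*\le r_k\le r_{k_\delta}$. The first term on each right-hand side is nonnegative, so all the bounds follow.
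\end{proof}

\noindent In \cite{LN}, $c$ is the largest norm of the auxiliary matrices mentioned in the introduction, so that choice is covered. The proof did not use \eqref{eq:kl}: as long as $k_\delta$ may depend on $\delta$, the term $\Delta\sqrt\delta$ hides the speed of convergence. The next theorem supplies that speed.

\begin{theorem}\label{th:rates}
On almost every trajectory of SHOM that is bounded and satisfies \eqref{eq:kl}, the following hold, with $\Lambda$ as in Lemma \ref{lm:grad}.
\begin{enumerate}
\item If $q\ge2$, then $f(x_k)-f_*\le r_k=\mathcal O(\lambda^k)$ for every $\lambda>1-\rho/\kappa$, where $\kappa=1+2\sigma\Lambda$ if $q=2$ and $\kappa=1$ if $q>2$.
\item If $1<q<2$, then $f(x_k)-f_*\le r_k=\mathcal O\big(k^{-q/(2-q)}\big)$.
\end{enumerate}
The data in \eqref{eq:kl}, the diameter $R$ and the implied constants may depend on the trajectory.
\end{theorem}

\begin{proof}
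Let $W_k=w_0+\dots+w_{k-1}$. We first check that
\begin{equation}\label{eq:lln}
W_k/k\to\rho\quad\text{almost surely},
\end{equation}
by the classical argument for uncorrelated variables \cite[Theorem 5.1.2]{Chu}. By \eqref{eq:descent} the variables $w_k-\rho\in[-1,1]$ are orthogonal, so $\Ex[(W_k/k-\rho)^2]\le1/k$. This is summable over $k=n^2$, which gives \eqref{eq:lln} along the squares. It extends to all $k$ because $W_k$ is nondecreasing and $(n+1)^2/n^2\to1$.

The rest is deterministic. Fix a trajectory as in the statement on which \eqref{eq:lln} holds and $e_k\to0$. We may assume that all $r_k>0$, since $r_k$ stays zero once it vanishes. A bounded sequence eventually stays in any neighbourhood of its set of limit points, so $x_k\in\mathcal U$ and $f(x_k)<f_*+\varepsilon$ for large $k$. For such $k$, relations \eqref{eq:kl}, \eqref{eq:gap} and Lemma \ref{lm:grad} give
\begin{equation}\label{eq:key}
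r_k\le e_k+\sigma(2\Lambda e_k)^{q/2}.
\end{equation}
If $f(x_k)\le f_*$, this holds simply because $r_k\le e_k$.

Let $q\ge2$ and $A>\kappa$. Since $e_k\to0$, \eqref{eq:key} gives $r_k\le Ae_k$ from some index $m$ on. Then \eqref{eq:descent} yields $r_{k+1}\le(1-w_k/A)r_k$ for $k\ge m$. By the inequality of arithmetic and geometric means,
\[
r_k\le r_m\Big(1-\frac{W_k-W_m}{A(k-m)}\Big)^{k-m}\qquad\forall k>m.
\]
The base tends to $1-\rho/A$, which is smaller than $\lambda$ when $A$ is close to $\kappa$. This proves the first claim.

Let $q<2$ and $\beta=(2-q)/q$. Since $e_k\le e_k^{q/2}$ for large $k$, \eqref{eq:key} gives $e_k\ge a\,r_k^{1+\beta}$ from some index $m$ on, with $a=(1+\sigma(2\Lambda)^{q/2})^{-2/q}$. By convexity of $t\mapsto t^{-\beta}$ and \eqref{eq:descent},
\[
r_{k+1}^{-\beta}-r_k^{-\beta}\ge\beta\,r_k^{-1-\beta}(r_k-r_{k+1})\ge a\beta\,w_k\qquad\forall k\ge m.
\]
Summing, we obtain
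\[
r_k\le\frac{r_m}{\big(1+a\beta\,r_m^{\beta}(W_k-W_m)\big)^{q/(2-q)}}\qquad\forall k\ge m,
\]
and \eqref{eq:lln} proves the second claim.
\end{proof}

\begin{remark}
Both regimes of \cite{LN} are covered. If $q=p+1$, then $q\ge2$ and the rate is linear. If $2\le q<p+1$, the rate is linear rather than sublinear. If $q<2$, the exponent $q/(2-q)$ is at least $q/(p+1-q)$, and it is larger when $p\ge2$.
\end{remark}

\begin{remark}
The constants can be made deterministic on an event of probability at least $1-\delta$, for any $\delta\in(0,1)$. Suppose that the hypotheses of Theorem \ref{th:rates} hold almost surely with a fixed $q$. Let $\Gamma_n$ be the event that, for all $k\ge1$,
\[
f(x_k)-f_*\le n(1-1/n)^k\quad\text{if }q\ge2,\qquad f(x_k)-f_*\le n\,k^{-q/(2-q)}\quad\text{if }q<2.
\]
These events increase with $n$, and their union has probability one. Hence $\mathbb P(\Gamma_n)\ge1-\delta$ for some $n$. The same bounds then hold for $\Ex[f(x_k)-f_*\mid\Gamma_n]$, again with no additive error.
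\end{remark}

\section{Convex convergence analysis}
For completeness we also derive the local results \cite[Theorems 5.5 and 5.8]{LN}. The Lyapunov functions and the argument come from \cite{LN} and \cite{KMR}; we only merge the two cases. Assume that $L_j=L$ for all $j$, that $x_{k+1}$ minimizes the model globally on $\X$, and that $f$ is uniformly convex of degree $q\ge2$ with constant $\mu>0$. All we need from uniform convexity is that the minimizer $x^*$ satisfies $f(x)-f(x^*)\ge\frac\mu q\|x-x^*\|^q$ on $\X$. Put $s=(p+1)/q$ and choose either
\[
d(x)=f(x)-f(x^*),\quad C=\frac{L}{(p+1)!}\Big(\frac q\mu\Big)^{s},\qquad\text{or}\qquad d(x)=\|x-x^*\|^q,\quad C=\frac{Lq}{\mu(p+1)!}.
\]

\begin{theorem}
The quantities $V_k=\frac1N\sum_jd(x_k^j)^s$ satisfy $\Ex_{k+1}[V_{k+1}]\le(1-\rho)V_k+\rho(CV_k)^s$. If $q<p+1$, $\alpha\in(0,1)$ and $d(x_0)\le\alpha^{1/(s(s-1))}C^{-1/(s-1)}$, then
\[
\Ex_{k+1}[V_{k+1}]\le\big(1-(1-\alpha)\rho\big)V_k\qquad\forall k\ge0.
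\]
\end{theorem}

\begin{proof}
Since $f(x_{k+1})\le g(x_{k+1};\hat x_k)\le g(x^*;\hat x_k)$, estimate \eqref{eq:taylor} gives
\[
f(x_{k+1})-f(x^*)\le\frac{L}{(p+1)!}\cdot\frac1N\sum_{j=1}^N\|x_k^j-x^*\|^{p+1}.
\]
Apply the growth inequality on the right for the first choice of $d$, and on the left for the second. In both cases $d(x_{k+1})\le CV_k$. The first claim follows from $\Ex_{k+1}[V_{k+1}]=(1-\rho)V_k+\rho\,d(x_{k+1})^s$.

The condition on $x_0$ says that $C^sV_0^{s-1}\le\alpha$. If $d(x_i)^s\le V_0$ for all $i\le k$, then $V_k\le V_0$, and so $d(x_{k+1})^s\le(CV_k)^s\le\alpha V_k\le V_0$. By induction, $(CV_k)^s\le\alpha V_k$ for all $k$, which gives the second claim.
\end{proof}

\section{Examples}
The proof of \cite[Lemma 4.2]{LN} equates $\Ex[g(x_k;\hat x_k)]$ with $\Ex[f(x_k)]$ and concludes that $\Ex[f(x_k)]$ is nonincreasing. The computation in Lemma \ref{lm:descent} shows that these two quantities differ by $(1-\rho)\Ex[e_k]$. The examples below show that the difference matters. In both, $\X=E=\mathbb R$ and $p=\tau=1$.

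\begin{example}[the expected objective can increase]\label{ex:mono}
Let $N=2$, $f_1(x)=f_2(x)=2x^2$, $x_0=-\pi/2$ and
\[
h_1(y;x)=1-\cos(y-x),\qquad h_2(y;x)=\tfrac13\big(1-\cos(3(y-x))\big).
\]
Every model has second derivative at least $2$, so its only stationary point is its minimizer. The derivative of the first model at $0$ is $\frac12(\sin\frac\pi2+\sin\frac{3\pi}2)=0$, hence $x_1=0$. After one surrogate is rebuilt at $0$, this derivative equals $\pm\frac12$, hence $x_2\ne0$. Therefore $f(x_2)>f(x_1)$ on every trajectory. \qed
\end{example}

\begin{example}[the contraction factor must depend on $\rho$]\label{ex:quad}
Let $N=2n$, $f_j(x)=x^2/2$, $h_j(y;x)=(y-x)^2/2$ and $x_0=1$. Then $L=1$, and \eqref{eq:kl} holds globally with $q=2$, $\sigma=1/2$ and $f_*=0$. The iteration reads $x_{k+1}=\frac1{2N}\sum_jx_k^j$. By induction the iterates are positive and nonincreasing, because an anchor is only ever replaced by a later iterate. For $k\ge n$, at least half of the anchors were not rebuilt in steps $k-n+1,\dots,k$, and each of these is at least $x_{k-n}$. Thus $x_k\ge x_{k+1}\ge x_{k-n}/4$, and on every trajectory
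\[
f(x_{in})\ge\tfrac12\,16^{-i}\qquad\forall i\ge0.
\]
Any bound $\mathcal O(\lambda^k)$, pathwise or in expectation, therefore requires $\lambda\ge16^{-2\rho}\ge1-6\rho$. Theorem \ref{th:rates} allows every $\lambda>1-\rho/2$, so its dependence on $\rho$ has the right order. In contrast, the factor $\theta$ of \cite{LN} does not depend on $N$ in this example, so it cannot be kept once $\Delta\sqrt\delta$ is removed. For $n>64$, the inequality $f(x_n)\ge1/32$ also contradicts the global convex bound of \cite[Theorem 5.1]{LN}, which here reads $\Ex[f(x_k)]\le2/k$. \qed
\end{example}

\section{Conclusions}
The nonconvex analysis of SHOM rests on two inequalities, $G_{k+1}\le G_k-w_ke_k$ and $S_f(x_k)^2\le2\Lambda e_k$. The first proves the KL theorem of Lupu and Necoara in its original form. Together they give almost sure linear and sublinear rates with no additive error, for every order and every batch size.

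\end{document}
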